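\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Decay Rates and Optimal Fusion in Balanced Relay Trees with Node and Link Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A balanced binary relay tree carries one-bit messages from $N=2^h$ conditionally independent sensors to a fusion center, and a message leaving level $k$ is lost with probability $p_k\in(0,1)$. Let $P_N$ be the error probability given that the fusion center receives data. For likelihood-ratio fusion and non-increasing $p_k$, Zhang \emph{et al.} showed that $\log P_N^{-1}=\Theta(\sqrt N)$ exactly when $\log p_k^{-1}=\Omega(2^{k/2})$. We find decay rates when this condition fails. For likelihood-ratio fusion, a scalar recursion gives the order of $\log P_N^{-1}$ whenever $\limsup p_k<1/2$. We then optimize over all fusion rules under which every node with data transmits. Let $2^{-S_{j,h}}$ be the conditional probability that data reach the fusion center through a single node of level $j$, and let $J$ be the largest $j$ with $S_{j,h}\ge2^{j/2}$. If $p_k\to0$, the optimal $\log P_N^{-1}$ is $2^{J/2+o(J)}$. Under a summability condition, met for instance when $p_k\le2^{-k^{1+\epsilon}}$, it is $\Theta(2^{J/2})$. If in addition $\log p_k^{-1}=o(2^{k/2})$, it is asymptotic to $S_{0,h}$ and matches a centralized detector that sees all connected sensors. For constant $p<1/2$, the optimal $P_N$ is $(2p)^hh^{\Theta(1)}$. We also extend the necessary and sufficient condition to optimal fusion, non-monotone $p_k$, and $M$-ary trees.
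\end{abstract}

\section{Introduction}

In a \emph{distributed detection} network, sensors report through relay nodes to a fusion center, which must decide between two hypotheses. Each relay compresses what it hears into a short message. The basic question is how fast the error probability $P_N$ falls as the number $N$ of sensors grows. The answer depends on the shape of the network and on the reliability of its parts.

In the parallel architecture \cite{Tenney}, and under mild conditions in trees of bounded height \cite{tree1,tree3}, the decay is exponential in $N$. Tay \emph{et al.}~\cite{BSC} analyze failing nodes and noisy links in trees of bounded height.

The decay is slower in trees of bounded degree with one-bit messages. For the balanced binary tree with unit-threshold likelihood-ratio fusion, Gubner \emph{et al.}~\cite{Gubner} prove that $P_N\to0$, and Zhang \emph{et al.}~\cite{Zhang} prove that $\log P_N^{-1}=\Theta(\sqrt N)$.\footnote{Logarithms are binary, and $f\sim g$ means $f/g\to1$. The positive constants $c$ and $C$, and those hidden in asymptotic notation, may depend on the model, including the sequence $\{p_k\}$, but not on the height or the level.} Other rules for this tree are compared in \cite{submod}. For $M$-ary trees of height $h$, Kanoria and Montanari~\cite{KM} show that $\log P_N^{-1}=O(((M+1)/2)^h)$ under any one-bit rules. Majority fusion attains this order for odd $M$. For even $M$, alternating the direction of tie-breaking attains the order $(M(M+2)/4)^{h/2}$ \cite{social}. These results assume that no message is lost.

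Failing sensors are treated in \cite{crummy}. The closest work to ours is that of Zhang, Chong, Pezeshki, Moran, and Howard~\cite{source}, where a message leaving level $k$ of the binary tree is lost with probability $p_k$. For likelihood-ratio fusion and non-increasing $p_k$, they show that the order $\sqrt N$ survives if and only if $\log p_k^{-1}=\Omega(2^{k/2})$. This requires doubly exponentially small failure probabilities. For larger ones, their theorem does not give the decay rate, nor does it say whether other fusion rules do better. They also leave $M$-ary trees open.

In this paper we address these three questions. As in \cite{source}, the error probability is conditioned on the fusion center receiving data, and every node with data transmits.
\begin{itemize}
\item For the rule of \cite{source}, we find the order of $\log P_N^{-1}$ for every failure sequence with $\limsup p_k<1/2$ (Theorem~\ref{thm:lr}).
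\item For the best rules on the binary tree, the rate is that of a failure-free tree of an explicit \emph{effective height} $J$. This holds up to a factor $2^{o(J)}$ whenever $p_k\to0$, and up to a constant factor under a summability condition (Theorem~\ref{thm:height}).
\item For several classes of sequences below the threshold of \cite{source}, including constant $p<1/2$, we find the optimal $\log P_N^{-1}$ with its leading constant. It equals that of a centralized detector to first order, and is asymptotically at least twice that of likelihood-ratio fusion (Theorem~\ref{thm:first}).
\item We prove a necessary and sufficient condition for the best one-bit rules on an $M$-ary tree to keep the failure-free order, with no monotonicity assumption. A version accurate up to $N^{o(1)}$ covers all finite alphabets (Theorem~\ref{thm:iff}).
\end{itemize}
Likelihood-ratio fusion can lose much more than a constant factor. For one non-increasing failure sequence and infinitely many $N$, it gives $\log P_N^{-1}\le N^{1/4+o(1)}$, while the optimum is $\Theta(\sqrt N)$.

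Our strategies reduce the two types of error one after the other. The lower levels drive down the Type II error with rules under which a lost message cannot cause that error. The upper levels then drive down the Type I error as fast as the failures permit. Several ingredients are known. Amplification by iterated monotone gates goes back to Moore and Shannon~\cite{MS} and Valiant~\cite{Valiant}. Our failure-free converse follows the argument of \cite{KM}, which rests on \cite{Tsi}. A single surviving line of descent is the classical source of small populations in supercritical branching processes \cite{AN}.

\section{Problem Formulation}

The hypotheses $H_0$ and $H_1$ have priors $\pi_0,\pi_1>0$, and $\pi_*=\min\{\pi_0,\pi_1\}$. The tree has height $h$, and every nonleaf node has $M\ge2$ children. The $N=M^h$ sensors form level $0$, and the fusion center is at level $h$. Given the hypothesis, the sensors observe independent bits with Type I and Type II error probabilities $\alpha_0,\beta_0>0$, where $\alpha_0+\beta_0<1$. Put $\delta=\min\{\alpha_0,\beta_0\}$.

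Fix an infinite sequence $p_0,p_1,\ldots$ in $(0,1)$. A node at level $k<h$ suffers a \emph{local failure}, of the node or of its outgoing link, with probability $p_k$. Its parent then hears nothing from it. Local failures are independent of each other, of the hypothesis, and of the observations.

A node \emph{has data} if it is a sensor or receives at least one message. A node with data sends one of $m\ge2$ symbols, and a node without data is silent. A \emph{strategy} gives each node a rule for choosing its symbol from what it receives, including which children were silent. The rules may be randomized, may differ from node to node, and may depend on $h$ and on the model parameters. The \emph{binary case} $M=m=2$ is the model of \cite{source}.

Let $\alpha_k$ and $\beta_k$ be the error probabilities of a bit produced at level $k$, given that the node has data. Define
\[
P_N=\pi_0\alpha_h+\pi_1\beta_h,\qquad
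P_N^*=\inf_{\text{strategies}}P_N,\qquad
E_h=\log(1/P_N^*).
\]

The \emph{silence probability} $q_k$, that nothing arrives from a node at level $k$, does not depend on the strategy. It satisfies $q_0=p_0$ and $q_{k+1}=p_{k+1}+(1-p_{k+1})q_k^M$. With $s_k=\log p_k^{-1}$ and $t_k=\log q_k^{-1}$, this gives
\begin{equation}
\min\{s_{k+1},Mt_k\}-1\le t_{k+1}\le\min\{s_{k+1},Mt_k\}.
\label{eq:t}
\end{equation}
Given that a node at level $k+1$ has data, it receives exactly one message with probability
\[
\theta_k=\frac{Mq_k^{M-1}(1-q_k)}{1-q_k^M}.
\]
Our results are expressed through
\[
\sigma_k=\log\theta_k^{-1},\qquad S_{j,h}=\sum_{k=j}^{h-1}\sigma_k,\qquad S_h=S_{0,h}.
\]
Since $q_k^{M-1}\le\theta_k\le Mq_k^{M-1}$, we have
\begin{equation}
(M-1)t_k-\log M\le\sigma_k\le(M-1)t_k\le(M-1)s_k.
\label{eq:sigma}
\end{equation}

In the binary case, \emph{likelihood-ratio fusion} forwards a lone message. It combines two messages from level $k$ by OR if $\alpha_k\le\beta_k$, and by AND otherwise. For $\alpha_k\le\beta_k$, the recursion of \cite{source} reads
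\begin{equation}
\alpha_{k+1}=\alpha_k\bigl(1+(1-\theta_k)(1-\alpha_k)\bigr),\qquad
\beta_{k+1}=\beta_k\bigl(\theta_k+(1-\theta_k)\beta_k\bigr).
\label{eq:lr}
\end{equation}
For $\alpha_k>\beta_k$ the roles are exchanged. We write $P_N^{\mathrm{LR}}$ for the resulting error probability.

\section{Evolution of the Error Probabilities under Monotone Fusion}

In the strategies of this section, a missing bit is always read as $1$. At an \emph{AND level}, each node sends the AND of its $M$ inputs so read. At an \emph{OR level}, it sends their OR. Thus an OR level turns a lone $0$ into a $1$, unlike likelihood-ratio fusion. A node without data would compute $1$, which is how its silence is read.

Let $y_k$ and $z_k$ be the probabilities, under $H_0$ and $H_1$ respectively, that a $0$ arrives from a node at level $k$. Put $x_k=1-y_k$. Then $y_k=(1-q_k)(1-\alpha_k)$ and $z_k=(1-q_k)\beta_k$, and we use these formulas for $k=h$ too. In particular,
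\begin{equation}
\alpha_k\le x_k,\qquad \beta_k\le z_k/y_k.
\label{eq:cond}
\end{equation}
With $\phi(y)=1-(1-y)^M$, the evolution is
\begin{equation}
(y_{k+1},z_{k+1})=(1-p_{k+1})\cdot
\begin{cases}
(\phi(y_k),\phi(z_k)),&\text{at an AND level},\\
(y_k^M,z_k^M),&\text{at an OR level}.
\end{cases}
\label{eq:yz}
\end{equation}

We first show that weak sensors and unreliable low levels can be overcome.

\begin{Proposition}\label{prop:start}
Suppose that $\limsup p_k<\bar p<1-1/M$, and let $y_*\in(0,1)$ satisfy $(1-\bar p)\phi(y_*)>y_*$. Then $q_k\le1-y_*$ for all large $k$. Moreover, there are a sequence of AND and OR levels and indices $k_0<k_1<\cdots$ with bounded gaps such that
\[
y_{k_i}\ge y_*,\qquad z_{k_i}/y_{k_i}\le2^{-M^i}.
\]
\end{Proposition}

The proof is in Appendix~\ref{app:start}. A suitable $y_*$ exists because $\phi'(0)=M$. Hence $\limsup p_k<1-1/M$ implies $\sup q_k<1$ and $\sup\theta_k<1$. If $p_k\to0$, then every $y_*\in(0,1)$ is suitable for small $\bar p$. In that case $t_k,\sigma_k\to\infty$, and we can make both $x_k$ and $z_k$ as small as we wish at an arbitrarily high level.

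Next we analyze the upper part of the tree, which consists of AND levels. Put $\eta_n=\sup_{k\ge n}2/t_k$, so that $\eta_n\to0$ when $p_k\to0$.

\begin{Proposition}\label{prop:and}
Let $n\le h$ and $\eta_n\le1$. Suppose that $x_n\le2^{-a}$ and $z_n\le2^{-b}$ with $a\ge2$, and that all levels above $n$ are AND levels. Then
\begin{align*}
\log\alpha_h^{-1}&\ge\min_{n\le i\le h}\bigl\{M^{i-n}(a-2)+(1-\eta_n)S_{i,h}\bigr\},\\
\log\beta_h^{-1}&\ge b-1-(h-n)\log M.
\end{align*}
\end{Proposition}
\begin{IEEEproof}
At an AND level, a node with data sends $1$ exactly when all the bits it receives are $1$. Therefore
\begin{equation}
\alpha_{k+1}=\frac{(q_k+(1-q_k)\alpha_k)^M-q_k^M}{1-q_k^M},\qquad
\beta_{k+1}\le M\beta_k.
\label{eq:and}
\end{equation}
The second claim follows, since $\beta_n\le2z_n$ by \eqref{eq:cond}. The mean value theorem and $M\le2^{M-1}$ give
\[
\alpha_{k+1}\le M\alpha_k(q_k+\alpha_k)^{M-1}\le\alpha_k\bigl(4\max\{q_k,\alpha_k\}\bigr)^{M-1}.
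\]
For $k\ge n$ put $\tau_k=(1-\eta_n)t_k\le t_k-2$, and define
\[
\xi_n=a-2,\qquad \xi_{k+1}=\xi_k+(M-1)\min\{\xi_k,\tau_k\}.
\]
By induction, $4\alpha_k\le2^{-\xi_k}$. If $\xi_k\ge\tau_k$, then $\xi_{k+1}\ge M\tau_k\ge\tau_{k+1}$ by \eqref{eq:t}. So the minimum equals $\xi_k$ below some level $i\in[n,h]$, and equals $\tau_k$ for $i\le k<h$. Thus
\[
\xi_h=M^{i-n}(a-2)+(M-1)\sum_{k=i}^{h-1}\tau_k,
\]
and \eqref{eq:sigma} completes the proof.
\end{IEEEproof}

In the binary case, the lower part of the tree can nearly double the \emph{product} of the two exponents at each level, even when $s_k$ is far below $2^{k/2}$. To measure the loss, define
\[
r_k=\inf_{i\ge k}s_i,\qquad W_j=\sum_{k=0}^{j}\frac1{r_k}.
\]
For non-increasing $p_k$ we have $r_k=s_k$. If $p_k\to0$, then $W_j=o(j)$. If $p_k\le2^{-k^{1+\epsilon}}$ for some $\epsilon>0$ and all large $k$, then $W_\infty<\infty$.

\begin{Proposition}\label{prop:product}
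In the binary case, suppose that $p_k\to0$. There are a sequence of AND and OR levels, a level $k_0$, and numbers $8\le a_k\le b_k$ for $k\ge k_0$, such that $x_k\le2^{-a_k}$, $z_k\le2^{-b_k}$, and
\[
b_{k+1}\le2b_k,\qquad a_{k+1}b_{k+1}\le2a_kb_k,\qquad a_kb_k\ge c\,2^{k-CW_k}.
\]
\end{Proposition}
\begin{IEEEproof}
By Proposition~\ref{prop:start}, we can reach a level $k_0$ with $x_{k_0},z_{k_0}\le2^{-32}$ and $r_{k_0}\ge32$. Put $a_{k_0}=b_{k_0}=w_{k_0}=32$ and $w_{k+1}=\min\{9w_k/8,r_{k+1}\}$. The sequence $w_k$ is non-decreasing, and $p_{k+1}\le2^{-w_k}$. Choose level $k+1$ and the new numbers as follows:
\[
(a_{k+1},b_{k+1})=
\begin{cases}
(2a_k-1,\;b_k-1),&\text{with an AND level, if }a_k\le w_k/2,\\
(a_k-2,\;2b_k),&\text{with an OR level, if }a_k>w_k/2.
\end{cases}
\]
We prove by induction the bounds on $x_k$ and $z_k$, together with
\[
w_k/4\le a_k\le w_k,\qquad a_kb_k\ge w_k^2.
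\]
These inequalities imply $8\le a_k\le b_k$.

An AND level gives $x_{k+1}\le p_{k+1}+x_k^2\le2^{1-2a_k}$ and $z_{k+1}\le2z_k$. An OR level gives $x_{k+1}\le p_{k+1}+2x_k\le2^{2-a_k}$ and $z_{k+1}\le z_k^2$. In both cases,
\[
w_{k+1}/4\le w_k/2-2\le a_{k+1}\le w_k\le w_{k+1}
\]
and
\[
2\ge\frac{a_{k+1}b_{k+1}}{a_kb_k}\ge2\Bigl(1-\frac2{a_k}\Bigr)\ge2\Bigl(1-\frac8{w_k}\Bigr)\ge\frac32>\Bigl(\frac98\Bigr)^2.
\]
This completes the induction.

Summing $1/w_{k+1}\le8/(9w_k)+1/r_{k+1}$ gives $\sum_{k=k_0}^{j}1/w_k\le9(1/32+W_j)$. Since $1-8/w_k\ge2^{-16/w_k}$, the lower bound on $a_jb_j$ follows.
\end{IEEEproof}

For general $M$ and $m$ we repeat a fixed subtree instead. A \emph{block} of depth $L\ge1$ is an $M$-ary tree of height $L$ in which every node has an ordered alphabet of at most $m$ symbols. The leaves and the root use $\{0,1\}$, and every rule is deterministic, non-decreasing in each input, and onto. Let $u$ be the fewest ones in an input with output $1$, and let $v$ be the fewest zeros in an input with output $0$. The \emph{gain} of the block is $D=\min\{u,v\}$. Define
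\[
\lambda=\lambda(M,m)=\sup_{\text{blocks}}D^{1/L}\le M.
\]
Inside a block, a missing message is read as the largest symbol of its sender. Largest inputs give the largest output, so the silence of a node without data is again read correctly.

\begin{Proposition}\label{prop:block}
Suppose that $p_k\to0$, and fix a block of depth $L$ and gain $D\ge2$. Let $0<w_k\le s_k$ and $w_{k+1}\le D^{1/L}w_k$ for all large $k$. Then there are fusion rules and a level $k_0$ such that, for $n=k_0,k_0+L,k_0+2L,\ldots$,
\[
\log x_n^{-1}\ge2+cw_n,\qquad \log z_n^{-1}\ge cD^{n/L}.
\]
\end{Proposition}

The proof is in Appendix~\ref{app:block}.

\section{Error Probability Bounds and Decay Rates}

We begin with a bound that holds for every strategy. We then treat likelihood-ratio fusion and optimal fusion, and finally compare them.

\subsection{A Bound for All Strategies}

\begin{Proposition}\label{prop:free}
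Without failures, every strategy on a tree of height $h$ has error probability at least $\pi_*\delta^{\lambda^h}$. For $m=2$,
\[
\lambda=\sqrt{\lfloor(M+1)^2/4\rfloor},
\]
and this value is attained by a block of depth $2$. In particular, $\lambda=\sqrt2$ in the binary case, and $\lambda\ge\sqrt2$ always.
\end{Proposition}

This is the argument of \cite{KM}, with one integrality constraint retained, combined with the alternating majority rule of \cite{social}. Appendix~\ref{app:free} gives a full proof.

A \emph{centralized detector} is one that is told the failure pattern and the bits of all sensors that have a working path to the root.

\begin{Theorem}\label{thm:converse}
For all $M$, $m$, and $\{p_k\}$, and for $0\le j\le h$,
\[
E_h\le\lambda^j\log\delta^{-1}+S_{j,h}+\log\pi_*^{-1}.
\]
The bound with $j=0$ also holds for a centralized detector.
\end{Theorem}
\begin{IEEEproof}
Consider the event that the root hears from exactly one child, that child hears from exactly one child, and so on down to a node at level $j$. Given that the root has data, this event has probability $\theta_j\cdots\theta_{h-1}=2^{-S_{j,h}}$.

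Fix a failure pattern in this event. The pattern is independent of the hypothesis and the observations, and it determines which nodes are silent. The final decision is now a randomized function of the inputs of one node at level $j$. A failure-free tree of height $j$ can simulate this decision, by letting each node ignore the children that are silent under the pattern. By Proposition~\ref{prop:free}, the error probability given the pattern is at least $\pi_*\delta^{\lambda^j}$. For $j=0$, a centralized detector also sees only one sensor bit.
\end{IEEEproof}

\subsection{Decay Rate of Likelihood-Ratio Fusion}

\begin{Theorem}\label{thm:lr}
In the binary case, suppose that $\limsup p_k<1/2$. Define
\[
G_0=1,\qquad G_{k+1}=\min\{\sqrt2\,G_k,\;G_k+\sigma_k\}.
\]
Then $\log(1/P_N^{\mathrm{LR}})=\Theta(G_h)$. Moreover, $\log(1/P_N^{\mathrm{LR}})\le S_h/2+O(1)$.
\end{Theorem}

The proof is in Appendix~\ref{app:lr}. Under this rule, growth that is lost at an unreliable level is never recovered. Optimal fusion can do better.

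\subsection{Optimal Decay Rates}

In the binary case, define the \emph{effective height}
\[
J=J(h)=\max\{j\le h:\;S_{j,h}\ge2^{j/2}\},
\]
with $J=0$ if the set is empty.

\begin{Theorem}\label{thm:height}
In the binary case, suppose that $p_k\to0$. Then, for all large $h$,
\[
c\,2^{J/2-CW_J}\le E_h\le C\,2^{J/2}.
\]
Consequently $E_h=2^{J/2+o(J)}$. If $W_\infty<\infty$, then $E_h=\Theta(2^{J/2})$.
\end{Theorem}
\begin{IEEEproof}
We have $J<h$ and $S_{J+1,h}<2^{(J+1)/2}$. Theorem~\ref{thm:converse} with $j=J+1$ gives the upper bound.

For the lower bound, take $a_k$ and $b_k$ from Proposition~\ref{prop:product}, and put $\Gamma_j=\sqrt{a_jb_j}\ge c\,2^{j/2-CW_j}$. We claim that there are numbers $\epsilon_j\to0$ such that, for all large $j$ and all $h\ge j$,
\begin{equation}
E_h\ge\min\{\Gamma_j/4-h,\;(1-\epsilon_j)S_{j,h}\}.
\label{eq:lower}
\end{equation}

Let $n=n(j)\ge k_0$ be the first level with $b_n\ge\Gamma_j$. Then $n\le j$, because $b_j\ge a_j$. Also $n\to\infty$ with $j$, because $\Gamma_j\to\infty$. For large $j$ we therefore have $b_n\le2b_{n-1}<2\Gamma_j$. Since $\Gamma_j^2\le2^{j-n}a_nb_n$, it follows that
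\[
2^{j-n}(a_n-2)\ge2^{j-n}a_n/2\ge\Gamma_j/4.
\]
Use the rules of Proposition~\ref{prop:product} up to level $n$, and AND levels above it. In the minimum of Proposition~\ref{prop:and}, the terms with $i\ge j$ are at least $\Gamma_j/4$, and those with $i\le j$ are at least $(1-\eta_n)S_{j,h}$. Also $\log\beta_h^{-1}\ge\Gamma_j-1-h$. As $P_N\le\max\{\alpha_h,\beta_h\}$, this proves \eqref{eq:lower} with $\epsilon_j=\eta_{n(j)}$.

First apply \eqref{eq:lower} with $j=\lceil3\log h\rceil$. Then $\Gamma_j\ge h^{3/2-o(1)}$, and $S_{j,h}/h\to\infty$ because $\sigma_k\to\infty$. Hence $E_h\ge h$ for large $h$. Now apply \eqref{eq:lower} with $j=J$, which tends to infinity with $h$. We obtain
\[
2E_h\ge E_h+h\ge\min\{\Gamma_J/4,\;2^{J/2}/2\},
\]
which is the required bound.
\end{IEEEproof}

When the failures are the main limitation, we can also identify the leading constant.

\begin{Theorem}\label{thm:first}
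We have $E_h\sim S_h$ in each of the following cases:
\begin{itemize}
\item[(i)] the binary case, with $W_\infty<\infty$ and $s_k=o(2^{k/2})$;
\item[(ii)] the binary case, with $p_k\to0$ and $s_k=O(\mu^k)$ for some $\mu<\sqrt2$;
\item[(iii)] any $M$ and $m$, with $p_k\to0$ and $\limsup s_{k+1}/s_k<\lambda$;
\item[(iv)] any $M$ and $m$, with $0<\liminf p_k\le\limsup p_k<1-1/M$.
\end{itemize}
In these cases the best strategy matches the best centralized detector to first order. In case (iv), $E_h=S_h+O(\log h)$, and if also $M=m=2$, then $E_h=S_h-\Theta(\log h)$.
\end{Theorem}
\begin{IEEEproof}
Theorem~\ref{thm:converse} gives the upper bound $S_h+O(1)$, also for a centralized detector. We prove the lower bounds. In cases (i)--(iii) we have $p_k\to0$, and hence $S_h/h\to\infty$.

\emph{Cases (i) and (ii).} By \eqref{eq:sigma}, $S_j=o(\Gamma_j)$ in both cases. Let $j$ be the first level with $\Gamma_j\ge8S_h$. Then $j\to\infty$ with $h$. For large $h$ we have $j\le h$ and $\Gamma_j\le\sqrt2\,\Gamma_{j-1}<12S_h$. Thus $S_j=o(S_h)$ and $\Gamma_j/4-h\ge S_h$. Inequality \eqref{eq:lower} gives $E_h\ge(1-o(1))S_h$.

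\emph{Case (iii).} Choose $\mu\in(1,\lambda)$ with $s_{k+1}\le\mu s_k$ for large $k$, and a block with $\nu:=D^{1/L}>\mu$. Apply Proposition~\ref{prop:block} with $w_k=s_k$. Stop at the first of its levels $n$ with $c\nu^n\ge S_h+h\log M+1$, and use AND levels above it.

We have $n\to\infty$ and $\nu^n=O(S_h)=O(\mu^h)$. Hence $n\le h$ for large $h$, and $S_n+s_n=O(\mu^n)=o(S_h)$. Because $\mu<M$, for all $i\ge n$ we have
\[
S_{n,i}\le\frac{M-1}{\mu-1}\,\mu^{i-n}s_n\le(cM^{i-n}+C)s_n,
\]
where $c$ is the constant of Proposition~\ref{prop:block}. Proposition~\ref{prop:and} now gives $\log\beta_h^{-1}\ge S_h$ and
\[
\log\alpha_h^{-1}\ge(1-\eta_n)S_h-S_n-Cs_n=(1-o(1))S_h.
\]

\emph{Case (iv).} Here $\theta_k$ is bounded away from $0$ and $1$, so $S_h=\Theta(h)$. Follow Proposition~\ref{prop:start} up to $n=k_i$, where $i$ is the least index with $M^i\ge S_h+h\log M$. Then $n=O(\log h)$. Use AND levels above $n$. By \eqref{eq:cond} and \eqref{eq:and}, $\beta_h\le2^{-S_h}$ and $\alpha_n\le1-y_*$.

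Separating the event that exactly one message arrives, we get, for $k\ge n$,
\[
\alpha_{k+1}\le\theta_k\alpha_k+(1-\theta_k)\alpha_k^2\le\theta_k\alpha_k(1+\alpha_k/\theta_k).
\]
By the first inequality, $\alpha_k$ shrinks at each level by a factor of at most $1-(1-\sup_l\theta_l)y_*<1$. So $\prod_{k\ge n}(1+\alpha_k/\theta_k)$ is bounded uniformly in $n$. Thus $\alpha_h\le C2^{-S_{n,h}}$, and $E_h\ge S_h-O(\log h)$. The matching bound for $M=m=2$ is proved in Appendix~\ref{app:second}.
\end{IEEEproof}

In case (iii) the answer is simply
\begin{equation}
E_h\sim(M-1)\sum_{k<h}\log p_k^{-1}.
\label{eq:explicit}
\end{equation}
Indeed, if $Mt_k<s_{k+1}$ held for all large $k$, then \eqref{eq:t} would give $t_k=\Omega(M^k)$, contradicting $t_k\le s_k=O(\mu^k)$. So $t_k\ge s_k-1$ for arbitrarily large $k$. This inequality then persists, because $M(s_k-1)\ge s_{k+1}$ for large $k$. Now \eqref{eq:sigma} gives \eqref{eq:explicit}.

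For example, in the binary case, $s_k\sim\gamma k$ with $\gamma>0$ gives $E_h\sim(\gamma/2)\log^2N$. Likewise, $s_k\sim\gamma\mu^k$ with $1<\mu<\sqrt2$ gives $E_h\sim\gamma N^{\log\mu}/(\mu-1)$.

We next determine when the failure-free rate can be kept.

\begin{Theorem}\label{thm:iff}
Let $M\ge2$, and let $\{p_k\}$ be any sequence in $(0,1)$.
\begin{itemize}
\item[(i)] For $m=2$, where $\lambda=\sqrt{\lfloor(M+1)^2/4\rfloor}$, we have $E_h=\Theta(\lambda^h)$ if and only if $s_k=\Omega(\lambda^k)$.
\item[(ii)] For any $m\ge2$, we have $E_h=\lambda^{h+o(h)}$ if and only if $\liminf s_k^{1/k}\ge\lambda$.
\end{itemize}
\end{Theorem}
\begin{IEEEproof}
Theorem~\ref{thm:converse} with $j=h$ gives $E_h=O(\lambda^h)$. By \eqref{eq:t} and \eqref{eq:sigma}, $S_{j,j+l}\le M^ls_j$. So the same theorem gives
\[
E_{j+l}\le C\lambda^j+M^ls_j.
\]
If $E_h=\Theta(\lambda^h)$, then $E_{j+l}\ge2C\lambda^j$ for some fixed $l$ and all large $j$. Hence $s_j\ge CM^{-l}\lambda^j$. If $E_h=\lambda^{h+o(h)}$, the same holds with $l=\lceil\epsilon j\rceil$ for any $\epsilon>0$. This proves necessity in both parts.

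Conversely, either condition implies $p_k\to0$, so Proposition~\ref{prop:block} applies. For (i), use the block of Proposition~\ref{prop:free} and $w_k=c\lambda^k$. For (ii), take any $\mu\in(1,\lambda)$, a block with $D^{1/L}>\mu$, and $w_k=\mu^k$. Stop at the block boundary $n\in(h-L,h]$, and use AND levels above it. Proposition~\ref{prop:and} gives $E_h=\Omega(w_h)$.
\end{IEEEproof}

\subsection{Discussion of Likelihood-Ratio and Optimal Fusion}

We return to the binary case. The first corollary shows that the criterion of \cite{source} needs no monotonicity, and that no change of fusion rules can relax it.

\begin{Corollary}
The following are equivalent: (a) $s_k=\Omega(2^{k/2})$; (b) $\log(1/P_N^{\mathrm{LR}})=\Theta(\sqrt N)$; (c) $E_h=\Theta(\sqrt N)$.
\end{Corollary}
\begin{IEEEproof}
By \eqref{eq:t} and \eqref{eq:sigma},
\begin{equation}
t_{k+1}-1\ge\min\{s_{k+1}-2,\;2(t_k-1)\},\qquad \sigma_k\ge t_k-1.
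\label{eq:tbin}
\end{equation}
Under (a) we have $t_k\to\infty$. Induction then gives $\sigma_k=\Omega(2^{k/2})$, and hence $G_k=\Theta(2^{k/2})$. So (b) follows from Theorem~\ref{thm:lr}. Next, (b) implies (c) by Theorem~\ref{thm:converse}, and (c) implies (a) by Theorem~\ref{thm:iff}.
\end{IEEEproof}

In the binary cases of Theorem~\ref{thm:first}, likelihood-ratio fusion attains asymptotically at most half of the optimal exponent, by Theorem~\ref{thm:lr}. For constant failure probabilities both rates are explicit.

\begin{Corollary}
If $p_k=p\in(0,1/2)$ for all $k$, then
\[
P_N^*=(2p)^h\,h^{\Theta(1)},\qquad P_N^{\mathrm{LR}}=\Theta\bigl((4p(1-p))^{h/2}\bigr).
\]
\end{Corollary}
\begin{IEEEproof}
The map $q\mapsto p+(1-p)q^2$ is a contraction of $[0,p/(1-p)]$ that fixes the right endpoint. Hence $\theta_k=2q_k/(1+q_k)$ tends to $2p$ geometrically, and $2^{-S_h}=\Theta((2p)^h)$. Theorem~\ref{thm:first}(iv) gives the first claim.

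Under likelihood-ratio fusion, $\alpha_k+\beta_k$ decays geometrically by Theorem~\ref{thm:lr}. By \eqref{eq:lr},
\[
\frac{\alpha_{k+1}\beta_{k+1}}{\alpha_k\beta_k}=\theta_k(2-\theta_k)+O(\alpha_k+\beta_k).
\]
Thus $\alpha_h\beta_h=\Theta((4p(1-p))^h)$. Each step multiplies the smaller error by a factor in $[1,2]$ and the larger by a factor in $[p,1]$. So their ratio stays bounded, and the second claim follows.
\end{IEEEproof}

For $p=0.1$, the value simulated in \cite{source}, these rates are about $N^{-2.32}$ and $N^{-0.74}$. For other sequences the gap is much wider.

\begin{Corollary}
There is a non-increasing sequence $\{p_k\}$ such that, along an infinite sequence of heights,
\[
E_h=\Theta(\sqrt N)\qquad\text{and}\qquad\log(1/P_N^{\mathrm{LR}})=O(N^{1/4}\log^3N).
\]
\end{Corollary}
\begin{IEEEproof}
Let $n_1=0$ and $n_{i+1}=2^{n_i}$. Put $s_k=\max\{(k+1)^2,2^{n_i}\}$ for $n_i\le k<n_{i+1}$. This sequence is non-decreasing, and $W_\infty<\infty$. Take $n=n_i$ large and $h=2n$.

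For $k<n$ we have $\sigma_k\le s_k\le n^2$. Hence $G_h\le(1+n^3)2^{n/2}$, and Theorem~\ref{thm:lr} gives the second claim. On the other hand, $t_n\ge2$, and $s_k\ge2^n$ for $k\ge n$. So \eqref{eq:tbin} gives $\sigma_{h-1}\ge2^{n-1}$. Therefore $J\ge h-2$, and Theorem~\ref{thm:height} gives the first claim.
\end{IEEEproof}

\section{Concluding Remarks}

We have found the order of the error exponent of likelihood-ratio fusion whenever $\limsup p_k<1/2$. For vanishing failure probabilities, an effective height governs the optimal exponent of the binary tree. In the cases of Theorem~\ref{thm:first}, the optimal exponent is, to first order, that of the event that only one sensor is connected. The strategies that attain it use knowledge of the height and of the failure probabilities.

Some questions remain. When $W_\infty=\infty$ and Theorem~\ref{thm:first} does not apply, the bounds of Theorem~\ref{thm:height} differ by a factor $2^{O(W_J)}$. For $M\ge3$, we have not determined the optimal rate for arbitrary irregular failure sequences. It would also be useful to know the exact power of $h$ in $P_N^*$ for constant $p$, and the behavior at the critical value $p=1-1/M$.

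\appendices

\section{Proof of Proposition~\ref{prop:start}}\label{app:start}

Consider levels high enough that $p_k\le\bar p$, and put $\kappa=(1-\bar p)\phi(y_*)/y_*>1$. The function $\phi$ is increasing, and $\phi(y)/y$ is decreasing. So an AND level multiplies $y$ by at least $\kappa$ if $y\le y_*$, and it preserves the inequality $y\ge y_*$. The positive sequence $1-q_k$ obeys the AND recursion in \eqref{eq:yz}. This proves the first claim.

By a \emph{run} we mean a possibly empty sequence of AND levels, stopped as soon as $y\ge y_*$. Since $\phi(z)\le Mz$ and $\phi(y)\ge My(1-y)^{M-1}$, an AND level multiplies $z/y$ by at most $(1-y)^{-(M-1)}$. Read backwards, the values of $y$ entering the levels of a run are at most $y_*,y_*/\kappa,y_*/\kappa^2,\ldots$. A run therefore multiplies $z/y$ by at most
\[
K=\prod_{i\ge0}(1-y_*\kappa^{-i})^{-(M-1)}\in[1,\infty).
\]

An OR level raises $z/y$ to the power $M$, and $z_0/y_0=\beta_0/(1-\alpha_0)<1$. Begin with enough OR levels that $K^2z/y\le1/2$ and $p_k\le\bar p$ from then on. Follow them by a run, which ends at a level $k_0$ with $y\ge y_*$ and $Kz/y\le1/2$.

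Now repeat a round consisting of one OR level and a run, and let $k_i$ be the end of round $i$. A round replaces $Kz/y$ by at most $K^2(z/y)^M\le(Kz/y)^M$. Its run starts from $y\ge(1-\bar p)y_*^M$, so its length is bounded. This proves the second claim.

\section{Proof of Proposition~\ref{prop:block}}\label{app:block}

Place copies of the block on levels $n+1,\ldots,n+L$. Each copy has $M^L$ conditionally independent inputs and fewer than $M^L$ nodes above them. By monotonicity, failures can only raise the symbols read. So if a $0$ arrives from the root of a copy, at least $D$ inputs were read as $0$. If no $0$ arrives, then either a node of the copy had a local failure, or at least $D$ inputs were read as $1$. With $K=M^L+1$, union bounds give
\begin{align*}
\log z_{n+L}^{-1}&\ge D\log z_n^{-1}-K,\\
\log x_{n+L}^{-1}&\ge\min\Bigl\{D\log x_n^{-1},\;\min_{n<k\le n+L}s_k\Bigr\}-K.
\end{align*}

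By Proposition~\ref{prop:start}, we can reach a level $k_0$ with $x_{k_0},z_{k_0}\le2^{-K-1}$, from which on $s_k\ge4K$ and the hypotheses on $w_k$ hold. Use blocks above $k_0$, and put $c_0=\min\{1/w_{k_0},1/(2D)\}$. We claim that, for $n=k_0+iL$,
\[
\log x_n^{-1}\ge K+c_0w_n,\qquad \log z_n^{-1}\ge K+D^i.
\]
Both bounds hold for $i=0$. The second is preserved because $D\ge2$. The first is preserved because
\[
D(K+c_0w_n)-K\ge K+c_0w_{n+L}
\]
and, for $n<k\le n+L$,
\[
s_k-K\ge K+s_k/2\ge K+w_k/2\ge K+w_{n+L}/(2D).
\]
The proposition follows with $c=\min\{c_0,D^{-k_0/L}\}$.

\section{Proof of Proposition~\ref{prop:free}}\label{app:free}

A decision based on one sensor bit has error probability at least $\pi_*(\alpha_0+\beta_0)$, which settles $h=0$. For $h\ge1$ we may let the sensors send their own bits, since their parents can simulate any other sensor rule.

We modify the remaining rules from the bottom up, without increasing the error probability. Suppose that the children of a node already have ordered alphabets, in which every symbol has positive probability under both hypotheses and the likelihood ratio is non-decreasing. Then the likelihood ratio $\Lambda(x)$ of the input vector $x$ is non-decreasing in each coordinate. With all other rules fixed, conditional independence shows that a rule $f$ at this node gives error probability
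\[
\sum_x\mathbb P_0(x)\bigl[c_0(f(x))+c_1(f(x))\Lambda(x)\bigr],
\]
where $\mathbb P_0$ is the law under $H_0$ and the functions $c_0,c_1$ do not depend on $f$. A randomized rule gives an average of such sums.

For each $x$, choose the symbol that minimizes the bracket, breaking ties by a fixed priority. Each symbol is then chosen on an interval of values of $\Lambda$. Discard unused symbols and order the others by their intervals. The new rule is non-decreasing and onto, and the likelihood ratio of its output is non-decreasing.

If the root ends up constant, the error probability is at least $\pi_*$. Otherwise it is a likelihood-ratio test, and the tree is a block. Monotonicity then gives $\alpha_h\ge\alpha_0^u$ and $\beta_h\ge\beta_0^v$. The error probability is thus at least $\pi_*\delta^D\ge\pi_*\delta^{\lambda^h}$.

Now let $m=2$ and $Q=\lfloor(M+1)^2/4\rfloor$. We show by induction that $uv\le Q^k$ for every nonconstant node at level $k$ of a block. This is clear for $k=0$. At level $k+1$, number the nonconstant children so that $u_1\le u_2\le\cdots$. Let $i$ be the least index such that the output is $1$ when exactly the first $i$ of them send $1$. Then $u\le iu_i$. The output is $0$ whenever children $i,i+1,\ldots$ all send $0$, so $v\le(M+1-i)Q^k/u_i$. Hence $uv\le i(M+1-i)Q^k\le Q^{k+1}$, and $\lambda\le\sqrt Q$.

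A level whose nodes send $1$ when at least $i$ inputs are $1$ multiplies $(u,v)$ by $(i,M+1-i)$. The thresholds $\lfloor(M+1)/2\rfloor$ and $\lceil(M+1)/2\rceil$, used in turn, give a block of depth $2$ and gain $Q$.

\section{Proof of Theorem~\ref{thm:lr}}\label{app:lr}

By Proposition~\ref{prop:start}, $\theta_k\le\bar\theta<1$ for all $k$. We first show that $L_k=\alpha_k+\beta_k$ tends to $0$. From \eqref{eq:lr},
\[
L_k-L_{k+1}=(1-\theta_k)\,|\beta_k-\alpha_k|\,(1-L_k).
\]
So $L_k$ is non-increasing and $\beta_k-\alpha_k\to0$. In one step, $\beta_k-\alpha_k$ changes by an amount of absolute value
\[
(1-\theta_k)\bigl(\alpha_k(1-\alpha_k)+\beta_k(1-\beta_k)\bigr)\ge(1-\bar\theta)(1-L_0)L_k.
\]
Hence $L_k\to0$.

In this appendix, let $a_k\ge b_k$ be the numbers $\log\alpha_k^{-1}$ and $\log\beta_k^{-1}$ in decreasing order. Then $b_k\to\infty$ and $\log(1/P_N^{\mathrm{LR}})=b_h+O(1)$. We drop the index $k$ and mark the next level by a prime. One step turns $(a,b)$ into $(a-d,b+e)$, up to reordering, where
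\[
2^d=1+(1-\theta)(1-2^{-a}),\qquad 2^{-e}=\theta+(1-\theta)2^{-b}.
\]
Thus $0\le d\le1$, $e\ge0$, and $\min\{b,\sigma\}-1\le e\le\min\{b,\sigma\}$. In particular $a'+b'\le a+b+\sigma$, which gives $b_h\le S_h/2+O(1)$.

We need two more facts. First, $2^{d-e}\le\bar\theta(2-\bar\theta)+2^{1-b}$. So there is $\epsilon>0$ with $e-d\ge\epsilon$ for all large $k$. Second, $a/b$ does not increase when there is no reordering, while after a reordering it is at most $2b/(a-1)\le4$ once $b\ge2$. So $a/b\le K$ for some constant $K$.

It now suffices to show that $g_k=\sqrt{a_kb_k}$ is $\Theta(G_k)$. From $g'^2\le a(b+\min\{b,\sigma\})$ and $a\le\sqrt K\,g$ we get
\[
g'\le\min\{\sqrt2\,g,\;g+\sqrt K\,\sigma\}.
\]
Hence $g_k=O(G_k)$ by induction. For the lower bound, let $k$ be large.

\emph{Case I: $\sigma\ge b$.} Then $g'^2\ge(a-1)(2b-1)\ge2ab(1-1/b)^2$, so $g'\ge\sqrt2\,g-\sqrt{2K}$.

\emph{Case II: $\sigma<b$.} Then $e-d\ge\max\{\epsilon,\sigma-2\}\ge c_1\sigma$, where $c_1=\epsilon/(2+\epsilon)$. Therefore
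\[
g'^2-g^2=ae-db-de\ge a(e-d)-e\ge(c_1a-1)\sigma\ge c_1a\sigma/2.
\]
Since $g+g'\le3a$, we get $g'\ge g+c_1\sigma/6$.

Put $\tilde g=g-\sqrt{2K}/(\sqrt2-1)$, which is positive for large $k$. In both cases,
\[
\tilde g'\ge\min\{\sqrt2\,\tilde g,\;\tilde g+c_1\sigma/6\}.
\]
Induction gives $\tilde g_k=\Omega(G_k)$, which completes the proof.

\section{Proof of the Second-Order Bound in Theorem~\ref{thm:first}}\label{app:second}

Assume case (iv) with $M=m=2$. We show that $E_h\le S_h-\Omega(\log h)$. For $\omega_0,\omega_1>0$, let $F_k(\omega_0,\omega_1)$ be the infimum of $\omega_0\alpha_k+\omega_1\beta_k$ over all strategies on a tree of height $k$. Put $\gamma=\inf_k\min\{\theta_k/2,1-\theta_k\}>0$. We claim that
\begin{equation}
F_{k+1}(\omega_0,\omega_1)\ge\min\bigl\{F_k(\theta_k\omega_0,\omega_1),\;F_k(\omega_0,\theta_k\omega_1),\;\gamma\min\{\omega_0,\omega_1\}\bigr\}.
\label{eq:F}
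\end{equation}

Fix the strategies of the two subtrees, and label each child's bit so that its two error probabilities sum to at most $1$. The root hears only the left child, only the right child, or both, with conditional probabilities $\theta_k/2$, $\theta_k/2$, and $1-\theta_k$. In each of these three situations, an optimal decision is a likelihood-ratio test, and can be taken non-decreasing in the bits received.

If one of the three tests is constant, the weighted error is at least $\gamma\min\{\omega_0,\omega_1\}$. Otherwise a lone bit is forwarded, and two bits are combined by AND, by OR, or by copying one of them. Let $\bar\alpha$ and $\bar\beta$ be the averages of the children's error probabilities.
\begin{itemize}
\item AND gives $\alpha_{k+1}\ge\theta_k\bar\alpha$ and $\beta_{k+1}\ge\bar\beta$, so the weighted error is at least $F_k(\theta_k\omega_0,\omega_1)$.
\item OR gives at least $F_k(\omega_0,\theta_k\omega_1)$, by symmetry.
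\item Copying gives a mixture of the children's errors, so the weighted error is at least $F_k(\omega_0,\omega_1)\ge F_k(\theta_k\omega_0,\omega_1)$.
\end{itemize}
This proves \eqref{eq:F}.

Iterate \eqref{eq:F} from $F_h(1,1)$ down to a level $j$, and write $\Delta=2^{-S_{j,h}}$. All the weights that occur lie in $[\Delta,1]$. So either $F_h(1,1)\ge\gamma\Delta$, or $F_h(1,1)\ge F_j(\omega_0,\omega_1)$ for some such weights with $\omega_0\omega_1=\Delta$.

In the second case, suppose that $\omega_0\le\omega_1$, the other order being symmetric. Then $\omega_1\ge\sqrt\Delta$. The likelihood ratio of $2^j$ sensor bits is at least $\delta^{2^j}$, so $\beta_j\ge\delta^{2^j}(1-\alpha_j)$ under every strategy. Therefore
\[
F_j(\omega_0,\omega_1)\ge\min\{\omega_0,\;\omega_1\delta^{2^j}\}\ge\min\{\Delta,\;\sqrt\Delta\,\delta^{2^j}\}.
\]
Take $j=\lfloor\log h\rfloor-C$ with $C$ a large fixed integer. Since $\inf_k\sigma_k>0$, we have $\delta^{2^j}\ge\sqrt\Delta$ for large $h$. In both cases, then, $P_N^*\ge\pi_*F_h(1,1)\ge\pi_*\gamma\Delta$. This says that
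\[
E_h\le S_h-S_j+O(1)=S_h-\Omega(\log h).
\]

\end{document}
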